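# Statistical Testing of Invariance Beyond Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani, Tahmasebi, Jaillet and Jegelka (2026) proved that the worst-case asymmetry of a distribution under a compact group is at most twice its Haar average. They left non-compact groups open. We remove both compactness and the Haar measure. On *every* Polish group, a random walk stopped at a geometric time captures the worst-case asymmetry within a factor of 3 as its mean length grows. This follows from a non-asymptotic inequality that is sharp for every value of its parameter. For infinite locally compact groups, we determine the best factor attainable by *any* sampling scheme: it is 2 if the group is amenable and 3 otherwise. For discrepancies of negative type, such as total variation and maximum mean discrepancy, the factor 2 holds on every group. The resulting tests have finite-sample guarantees with the same sample size as in the compact case.

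## 1. Introduction

Many symmetries of scientific interest do not form compact groups. Examples include time evolution, affine changes of coordinates, Lorentz boosts and reparametrizations. Often a symmetry is given only as a list of transformations. One may then not know whether they generate a group with compact closure, let alone how to sample that group uniformly.

For compact groups, Soleymani et al. (2025, 2026) developed a general theory of the following worst-case problem.

> **Input.** A sample of size $n$ from an unknown law $\mu$, a group $G$ acting on the sample space, a $G$-invariant discrepancy $D$, and $\epsilon>0$.
>
> **Output.** A decision between
> $$\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G,\qquad \mathrm H_1:\ \sup_{g\in G}D(\mu,g\mu)\ge\epsilon .$$

The main theorem of Soleymani et al. (2026, Theorem 3.2) replaces the search over $G$ by an average under the Haar probability measure $\alpha$:
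$$\mathbb E_{g\sim\alpha}D(\mu,g\mu)\le\sup_{g\in G}D(\mu,g\mu)\le2\,\mathbb E_{g\sim\alpha}D(\mu,g\mu).\tag{1}$$
They name the extension to non-compact groups as a future direction. There are two obstacles to it.

The first is that a non-compact group has no uniform distribution. We show that no other fixed distribution can replace $\alpha$ in (1), whatever the constant. A family of samplers is therefore necessary.

The second is that the proof of (1) uses translation invariance of the sampler. On a non-amenable group, such as a free group of rank two or $\mathrm{GL}_2(\mathbb R)$, no family of samplers is even asymptotically invariant.

Our main result is that translation invariance is not needed.

**Theorem 1.1** (Informal version of Theorems 3.2 and 3.4). *Let $W_T$ be a random walk on $G$, stopped at a geometric time with mean $T$. Then*
$$\sup_T\mathbb E\,D(\mu,W_T\mu)\le\sup_{g\in G}D(\mu,g\mu)\le3\liminf_{T\to\infty}\mathbb E\,D(\mu,W_T\mu).$$
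*On an infinite locally compact group, the best constant over all sampling schemes is 2 if the group is amenable and 3 otherwise.*

The limit comes with an explicit rate. If one step of the walk moves $\mu$ by at least $L$ with probability $p$, then $\mathbb E\,D(\mu,W_T\mu)\ge L/3$ for all $T\ge1/p$. No mixing time or spectral gap is involved. Writing $\widehat\mu$ for the empirical measure, we obtain the following test.

> **General recipe.** For $j=1,\dots,m$, draw $g_j$ independently with the law of $W_{2^j}$. Reject invariance if $\max_jD(\widehat\mu,g_j\widehat\mu)>\epsilon/8$.

If a single step is a witness with probability $p$, then $O(\log(1/p)+\log(1/\delta))$ evaluations of $D$ reduce the search error to $\delta$. Sampling single steps can require order $1/p$ evaluations.

## 2. Background

Throughout, $G$ is a Polish group with identity $e$, acting continuously on a complete metric space $\mathcal X$. This covers countable groups, matrix Lie groups, and groups with no Haar measure, such as the homeomorphism group of the circle. A *discrepancy* is a finite function $D\ge0$ on pairs of probability measures with $D(g\mu,g\nu)=D(\mu,\nu)$. We write
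$$\Delta(g)=D(\mu,g\mu),\qquad M=\sup_{g\in G}\Delta(g)\in[0,\infty],$$
and assume that $\Delta$ is Borel.

A *length* is a function $\ell:G\to[0,\infty)$ with $\ell(e)=0$, $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$. If $D$ is a pseudometric, then $\Delta$ is a length. Conversely, every bounded continuous length arises this way. Take $\mathcal X$ to be the metric completion of $G$ under $\ell(x^{-1}y)$, take $\mu=\delta_e$, and let $D$ be the 1-Wasserstein distance.

Fix a symmetric probability measure $\beta$ on $G$. It is *adapted* if its support generates a dense subgroup. For $T>0$ define
$$W_T=s_1s_2\cdots s_N,\qquad \mathbb P(N=k)=\frac1{1+T}\Big(\frac T{1+T}\Big)^k\quad(k\ge0),$$
where $N$ and the steps $s_i\sim\beta$ are independent. The law of $W_T$ is symmetric. We put $p(L)=\beta\{g:\Delta(g)\ge L\}$.

A locally compact $G$ is *amenable* if there are probability measures $\sigma_t$ with $\mathrm{TV}(h\sigma_t,\sigma_t)\to0$ for all $h\in G$ (Reiter's condition). It has *property (T)* if there are a compact set $Q$ and $\varepsilon_0>0$ such that $\sup_{g\in Q}\|v-gv\|\ge\varepsilon_0\|v\|$ for all $v$, in every continuous unitary representation without nonzero invariant vectors. Compact groups have property (T), as do $\mathrm{SL}_d(\mathbb R)$ and $\mathrm{SL}_d(\mathbb Z)$ for $d\ge3$ (Bekka et al., 2008).

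## 3. Main Results

We begin with the first obstacle: a comparison in the exact form (1) forces compactness. Proofs not given here are in Appendix B.

**Theorem 3.1** (No single sampler). *Suppose there are a probability measure $\pi$ on $G$ and $C<\infty$ such that $\sup\ell\le C\,\mathbb E_\pi\ell$ for every bounded continuous length $\ell$. Then $G$ is compact.*

The one-parameter family $W_T$ is enough on every group.

**Theorem 3.2** (Probabilistic approximation on any group). *Let $D$ be an invariant pseudometric, let $L>0$, and suppose $\lambda=T\,p(L)>0$. Then*
$$L\le\Big(2+\max\Big\{1,\frac1\lambda\Big\}\Big)\,\mathbb E\,\Delta(W_T).\tag{2}$$
*The factor is best possible for every $\lambda$. If $\beta$ is adapted and $\Delta$ is lower semicontinuous, then*
$$\sup_T\mathbb E\,\Delta(W_T)\le M\le3\liminf_{T\to\infty}\mathbb E\,\Delta(W_T).\tag{3}$$

The proof of (1) places a witness $h$ at one end of a random element. We place it in the middle, using
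$$\Delta(h)\le\Delta(x)+\Delta(xhy)+\Delta(y).\tag{4}$$
A minimum principle for $x\mapsto\mathbb E\,\Delta(xW_T)$ then does the work of Haar invariance.

**Remark 3.3.** Invariant pseudometrics for non-compact groups include:

- total variation, for any group;
- the Kolmogorov distance, for increasing homeomorphisms of $\mathbb R$;
- the half-space distance $\sup_{H}|\mu(H)-\nu(H)|$, for affine groups;
- Wasserstein distances and Gaussian maximum mean discrepancy (MMD), for Euclidean motions.

Each is weakly lower semicontinuous in its second argument, so $\Delta$ is lower semicontinuous. The theorem also applies to compact groups whose Haar measure is inaccessible. For that case, Soleymani et al. (2026, Corollary 3.4) assume $\beta\ge\alpha/B$ and obtain the factor $2B$. Inequality (2) needs no such domination.

Could a better sampler recover the factor 2? Let $c(G)$ be the infimum of all $C$ for which some sequence of probability measures $\sigma_t$ satisfies $\sup\ell\le C\liminf_t\mathbb E_{\sigma_t}\ell$ for every bounded continuous length $\ell$.

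**Theorem 3.4** (The optimal constant). *If $G$ is infinite and locally compact, then*
$$c(G)=\begin{cases}2&\text{if $G$ is amenable,}\\3&\text{otherwise,}\end{cases}$$
*and the infimum is attained.*

*If $G$ is countable and non-amenable, adaptivity does not help. Fix $m$ and $\eta>0$, and take any sequence of randomized algorithms that each evaluate a length at $m$ adaptively chosen points. Then there is a length with supremum 3 on which infinitely many of the algorithms, with probability at least $1-\eta$, see the same values as on $\mathbf 1\{g\ne e\}$.*

### 3.1. Half-Probability Certificate

On a compact group, a Haar-random element satisfies $\Delta(g)\ge M/2$ with probability at least $1/2$ (Soleymani et al., 2026, Theorem 3.5). On a general group the threshold drops to one third, and the probability $1/2$ survives in the limit.

**Theorem 3.5** (Half-probability certificate on any group). *Under the hypotheses of (2),*
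$$\mathbb P\Big(\Delta(W_T)\ge\frac L3\Big)\ge\frac{\lambda}{1+2\lambda}.$$
*Neither the threshold nor the probability can be increased. Under the hypotheses of (3), $\liminf_{T\to\infty}\mathbb P(\Delta(W_T)\ge L/3)\ge1/2$ for every $L<M$.*

### 3.2. Better Constants and Faster Samplers

A discrepancy has *negative type* if $D(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|^2$ for some map $\Phi$ into a Hilbert space. No triangle inequality is required. Standard examples are total variation, squared Hellinger distance, energy distance, MMD and squared MMD. For these, non-amenability costs nothing.

**Theorem 3.6** (Negative type). *Let $D$ be a discrepancy of negative type.*

*(a) If $\lambda=T\,p(L)>0$, then $L\le(2+1/\lambda)\,\mathbb E\,\Delta(W_T)$. Hence $M\le2\liminf_{T\to\infty}\mathbb E\,\Delta(W_T)$ when $\beta$ is adapted and $\Delta$ is lower semicontinuous.*

*(b) Let $\beta$ be uniform on a finite symmetric set $S$. If $h$ is a product of at most $R$ elements of $S$, then*
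$$\Delta(h)\le\Big(2+\frac{|S|R^2}T\Big)\mathbb E\,\Delta(W_T).$$

*(c) Let $G$ be locally compact. If $G$ has property (T), there are $\beta$ and $K$, depending only on $G$, such that every continuous $\Delta$ is bounded and satisfies*
$$M\le\Big(2+\frac KT\Big)\mathbb E\,\Delta(W_T)\qquad\text{for all }T>0.$$
*If $G$ does not have property (T), no single $\pi$ and $C$ give $M\le C\,\mathbb E_\pi\Delta$ for all actions, even for squared MMD with bounded continuous kernels.*

By (b), walks of quadratic length cover a ball that may contain exponentially many elements. For general pseudometrics this is impossible with any sampler.

**Proposition 3.7** (Long words are necessary). *Let $G$ be the free group of rank two, with word length $|g|$. Let $C\ge1$ and $r=\lfloor R/\lceil2C\rceil\rfloor\ge2$. If $\max_{|h|\le R}\ell(h)\le C\,\mathbb E_\pi\ell$ for every bounded length $\ell$, then $\mathbb E_\pi|g|\ge2^r/(2C)$.*

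For the general linear group, a direct sampler avoids long products.

**Proposition 3.8** (Linear transformations). *Let $G=\mathrm{GL}_d(\mathbb R)$, $R\ge2$ and $0<\eta<1$. There is an explicit $\pi$ such that, for every invariant pseudometric,*
$$\sup_{\|h\|,\|h^{-1}\|\le R}\Delta(h)\le\frac3{1-\eta}\,\mathbb E_\pi\Delta .$$
*A sample from $\pi$ is built from one Haar orthogonal matrix and $O(d^2)$ uniform variables of magnitude at most $\exp(O(d^2\log R/\eta))$.*

### 3.3. Finite-Sample Randomized Testing

Draw $g_j$ with the law of $W_{T_j}$ for $j=1,\dots,m$, independently of each other and of the data. Reject if $\max_jD(\widehat\mu,g_j\widehat\mu)>\epsilon/8$. Put
$$e_n=\mathbb P\big(D(\widehat\mu,\mu)>\epsilon/16\big),\qquad p=p(4\epsilon/5).$$
If $\beta$ has full support and $\Delta$ is lower semicontinuous, then $p>0$ for every $\mu$ in $\mathrm H_1$.

**Proposition 3.9** (Finite-sample errors). *Let $D$ be an invariant pseudometric. The Type I error is at most $e_n$, for every $m$. Under $\mathrm H_1$, the Type II error is at most*

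1. *$e_n+(2/3)^m$, if $p>0$ and all $T_j\ge1/p$;*
2. *$e_n+(2/3)^{m-\lceil\log_2(1/p)\rceil}$, if $p>0$ and $T_j=2^j$;*
3. *$e_n+(10/11)^m$, if $G$ has property (T), $D$ has negative type, $\Delta$ is continuous, and $\beta$ and $T_j=K$ are as in Theorem 3.6(c).*

*Proof.* As in Soleymani et al. (2026), invariance and the triangle inequality give $|D(\widehat\mu,g\widehat\mu)-\Delta(g)|\le2D(\widehat\mu,\mu)$ for all $g$. Outside an event of probability $e_n$, this difference is at most $\epsilon/8$. The test then accepts under $\mathrm H_0$, and it rejects whenever some $\Delta(g_j)\ge4\epsilon/15$.

By Theorem 3.5, each round with $T_jp\ge1$ produces such an element with probability at least $1/3$. This proves the first two bounds.

In the third case, $0\le\Delta\le M<\infty$ and $\mathbb E\Delta(g_j)\ge M/3$. Therefore
$$\mathbb P\big(\Delta(g_j)\ge4M/15\big)\ge\frac{1/3-4/15}{1-4/15}=\frac1{11},$$
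and $M\ge\epsilon$ finishes the proof. ∎

The accuracy $\epsilon/16$ is the one required by Soleymani et al. (2026), so the sample sizes in their Table 1 apply unchanged. In the third case, the search error is uniform over the whole alternative.

### 3.4. Beyond the Pseudometric Assumption

Inequality (1) does not need $D$ to be symmetric. Our extension does not need it either.

**Proposition 3.10** (Directed discrepancies). *Let $D$ be a discrepancy with $D(\mu_1,\mu_3)\le D(\mu_1,\mu_2)+D(\mu_2,\mu_3)$. If $L>0$ and $\lambda=T\,p(L)>0$, then*
$$\big(1-2/\sqrt\lambda\big)L\le3\,\mathbb E\,\Delta(W_T).$$
*Hence (3) holds when $\beta$ is adapted and $\Delta$ is lower semicontinuous.*

### 3.5. Comparing Two Orbits

For two distributions, Soleymani et al. (2026, Proposition 3.8) obtain the factor 3 on compact groups. Here compactness can be dropped with no loss in the constant.

**Proposition 3.11** (Cross-orbit comparison). *Let $D$ be an invariant pseudometric, let $\beta$ be adapted, and let $g\mapsto D(\mu,g\nu)$ be lower semicontinuous. Then*
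$$\sup_{g\in G}D(\mu,g\nu)\le3\liminf_{T\to\infty}\mathbb E\,D(\mu,W_T\nu).$$

## 4. Conclusion

Random group elements capture worst-case asymmetry on every Polish group. For locally compact groups, three classical properties determine how well they do so. Compactness is equivalent to having one sampler for all pseudometrics. Property (T) is equivalent to having one sampler for all discrepancies of negative type with continuous $\Delta$. Amenability decides whether the optimal asymptotic constant is 2 or 3.

These results concern the search over the group, and they leave the cost of estimating $\mu$ in $D$ as it was. It remains open which discrepancies, beyond those of negative type, admit walks of polynomial length.

## A. Related Work

The closest work is Soleymani et al. (2025, 2026), from which we take the testing problem and the plug-in argument. Chiu and Bloem-Reddy (2023) test invariance under compact groups by orbit averaging. Chiu et al. (2024) test conditional symmetry under proper actions. Giacofci et al. (2026) build group-invariant two-sample tests, and Cholaquidis et al. (2026) test reflections with an estimated mirror. These four works address different hypotheses from the worst-case alternative studied here.

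**Averages and diameters.** Herman and Pakianathan (2014) proved that the mean distance in a compact homogeneous metric space is at least half the diameter, and that this is sharp. This is the geometric form of (1). The amenable upper bound in Theorem 3.4 is the same argument with Reiter measures in place of Haar measure.

**Random walks on groups.** Babai et al. (1995) use random subproducts to escape proper subgroups, which corresponds to $\{0,1\}$-valued lengths. Lévy–Ottaviani inequalities are known in metric groups (Khare and Rajaratnam, 2015; Khare, 2023). Their first-passage argument, applied to $W_T$, leads to the threshold $L/4$ rather than the optimal $L/3$. Our use of (4) was motivated by Kaimanovich's (1992) theorem that bounded bi-harmonic functions are constant. Björklund and Fish (2013) and Björklund (2016) study products of sets that are large for a random walk, including the ways amenable results fail in general.

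**Hilbert space methods.** The Schoenberg reduction and the minimal-norm argument below are standard in the theory of property (T) (Bekka et al., 2008). The qualitative equivalence in Theorem 3.6(c) is essentially a reformulation of that property. Spectral calculus for equivariant Hilbert embeddings of random walks appears, for example, in Lee and Peres (2009).

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.1

We first record a way to build lengths.

**Lemma B.1.** *Let $A\subseteq G$ be symmetric with $e\in A$, let $U$ be a neighborhood of $e$, and let $k\ge2$ be an integer. If $h\notin(UA)^{k-1}U$, there is a continuous length $\ell\le k$ with $\ell\le1$ on $A$ and $\ell(h)=k$. If $G$ is discrete, one can also arrange $\ell=1$ on $A\setminus\{e\}$.*

*Proof.* By the Birkhoff–Kakutani theorem, $G$ has a compatible left-invariant metric. Rescaling it gives a continuous length $\rho$ with $\{\rho<k\}\subseteq U$. In the discrete case take $\rho=k\mathbf 1\{g\ne e\}$. Define
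$$\ell(g)=\min\Big\{k,\ \inf\Big(j+\sum_{i=0}^j\rho(u_i)\Big)\Big\},$$
where the infimum is over factorizations $g=u_0a_1u_1\cdots a_ju_j$ with $j\ge0$, $a_i\in A$ and $u_i\in G$.

Inverting and concatenating factorizations shows that $\ell$ is a length. It is continuous because $\ell\le\rho$, and it is at most 1 on $A$. A factorization of cost less than $k$ has $j\le k-1$ and all $u_i\in U$, so $\ell(h)=k$. In the discrete case, every factorization of $g\ne e$ costs at least 1. ∎

Take an integer $k>\max\{2C,1\}$. By tightness, there is a compact symmetric set $A\ni e$ with $\pi(A)\ge1-1/k$. If $G$ is not compact, choose $h\notin A^{k-1}$.

Some neighborhood $U$ of $e$ satisfies $h\notin(UA)^{k-1}U$. Otherwise we could let $U$ shrink to $e$ and pass to convergent subsequences of the factors in $A$, obtaining $h\in A^{k-1}$. Lemma B.1 now gives a length with $\sup\ell=k$ and $\mathbb E_\pi\ell\le2$. This contradicts $k>2C$. ∎

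### B.2. Proofs of Theorems 3.2 and 3.5 and Proposition 3.11

Let $f$ be bounded and Borel, and put $u(x)=\mathbb Ef(xW_T)$. With probability $1/(1+T)$ the walk takes no step. Otherwise it takes one step and starts afresh. Hence
$$u(x)-f(x)=T\int\big(u(xs)-u(x)\big)\,d\beta(s).\tag{5}$$
With $u_*=\inf u$, this becomes
$$(1+T)\big(u(x)-u_*\big)=f(x)-u_*+T\int\big(u(xs)-u_*\big)\,d\beta(s).\tag{6}$$
The integrand in (6) is nonnegative, and the left side has infimum zero.

**Lemma B.2.** *Let $\phi\ge0$ be Borel, let $L>0$, and let $H$ be a Borel set with $\lambda=T\beta(H)>0$. Suppose that*
$$\phi(x)+\phi(xhy)+\phi(y)\ge L\qquad(x,y\in G,\ h\in H).$$
*Then, with $\theta=\min\{1,\lambda\}$,*
$$L\le(2+1/\theta)\,\mathbb E\phi(W_T),\qquad\mathbb P\big(\phi(W_T)\ge L/3\big)\ge\frac\lambda{1+2\lambda}.$$

*Proof.* For the first claim take $f=\min\{\phi,L\}$, which satisfies the same hypothesis. Put $a=u(e)\ge u_*$. Averaging the hypothesis over $y\sim W_T$ gives $u(xh)\ge L-a-f(x)$ for $h\in H$. The last term of (6) is therefore at least
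$$\lambda\big(L-a-u_*-f(x)\big)_+\ge\theta\big(L-a-u_*-f(x)\big).$$
Consequently, for every $x$,
$$(1+T)\big(u(x)-u_*\big)\ge(1-\theta)f(x)-u_*+\theta(L-a-u_*)\ge\theta L-(1+2\theta)a.$$
Taking the infimum over $x$ gives $L\le(2+1/\theta)a$, and $a\le\mathbb E\phi(W_T)$.

For the second claim take $f=\mathbf 1\{\phi\ge L/3\}$, and again put $a=u(e)$. If $u_*=1$ there is nothing to prove, so assume $u_*<1$.

Where $f(x)=1$, the right side of (6) is at least $1-u_*>0$. Where $f(x)=0$, the hypothesis gives $f(xhy)+f(y)\ge1$, and so $u(xh)\ge1-a$ for $h\in H$. At such points the right side of (6) is at least
$$-u_*+\lambda(1-a-u_*)\ge\lambda-(1+2\lambda)a.$$
Since the infimum over $x$ is zero, $\lambda-(1+2\lambda)a\le0$. ∎

**The finite-time bounds.** For two distributions put $\phi(g)=D(g\mu,\nu)=D(\mu,g^{-1}\nu)$. The triangle inequality along $\mu,\ x^{-1}\nu,\ hy\mu,\ h\nu$ gives
$$D(\mu,h\nu)\le\phi(x)+\phi(xhy)+\phi(y).$$
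Thus Lemma B.2 applies with $H=\{h:D(\mu,h\nu)\ge L\}$. By symmetry of the walk, $\phi(W_T)$ has the same law as $D(\mu,W_T\nu)$. Taking $\nu=\mu$ proves (2) and the displayed bound of Theorem 3.5.

**The limits.** Let $0<L<\sup_hD(\mu,h\nu)$. By lower semicontinuity, $H$ contains a nonempty open set. If $\beta$ has full support, then $\beta(H)>0$, and letting $T\to\infty$ proves all the limiting statements.

If $\beta$ is only adapted, then $\beta'=\sum_{k\ge1}2^{-k}\beta^{*k}$ is symmetric and has full support. Let $W'_{T'}$ be its walk, and put $T=2T'+1$. The number of $\beta$-steps in $W'_{T'}$ has generating function
$$\frac1{1+T'\big(1-\frac z{2-z}\big)}=\frac1T+\Big(1-\frac1T\Big)\frac1{1+T(1-z)}.$$
Therefore
$$\operatorname{law}(W'_{T'})=\tfrac1T\,\delta_e+\big(1-\tfrac1T\big)\operatorname{law}(W_T).\tag{7}$$
The two walks thus give the same lower limits. This proves (3), the last claim of Theorem 3.5, and Proposition 3.11.

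**Sharpness.** Let $G=\mathbb Z/2\mathbb Z$, let $\beta$ be the point mass at the nontrivial element, and give that element length 1. With $L=1$ we have $\lambda=T$ and
$$\mathbb E\ell(W_T)=\mathbb P(N\text{ is odd})=\frac{\lambda}{1+2\lambda}.$$
This gives equality in (2) for $\lambda\le1$, and in Theorem 3.5 for all $\lambda$.

Now let $G$ be free on $b_1,\dots,b_k$, with $\beta$ uniform on the $2k$ letters. Put $\ell(e)=0$, and for a nonempty reduced word put
$$\ell(g)=1+\mathbf 1\{g\text{ begins with }b_1^{\pm1}\}+\mathbf 1\{g\text{ ends with }b_1^{\pm1}\}.$$
Subadditivity could fail only if $\ell(x)=\ell(y)=1$ and $\ell(xy)=3$. This cannot happen, because a nontrivial product $xy$ keeps the first letter of $x$ or the last letter of $y$. So $\ell$ is a length, and $p(3)=1/k$.

By symmetry among the generators, $\mathbb E\ell(W_T)\le1+2/k$ and $\mathbb P(\ell(W_T)>1)\le2/k$. Take $T=\lambda k$ and let $k\to\infty$. This shows that the factor 3 and the threshold $L/3$ cannot be improved. ∎

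### B.3. Proof of Theorem 3.4

**Upper bounds.** Theorem 3.2, with any symmetric $\beta$ of full support, attains the constant 3. If $G$ is amenable, take Reiter measures $\sigma_t$. Averaging $\ell(h)\le\ell(hg)+\ell(g)$ gives
$$\ell(h)\le2\,\mathbb E_{\sigma_t}\ell+(\sup\ell)\,\mathrm{TV}(h\sigma_t,\sigma_t),$$
so the constant 2 is attained.

**A limiting mean.** For the lower bounds, fix any sequence $\sigma_t$ and a free ultrafilter $\omega$. For bounded Borel $f$ define
$$\mathfrak m(f)=\lim_{t\to\omega}\frac13\Big(f(e)+\int\big(f(g)+f(g^{-1})\big)\,d\sigma_t(g)\Big).$$
This is a mean, that is, a positive linear functional with $\mathfrak m(1)=1$. It is invariant under inversion. For Borel $A$ we have $\liminf_t\sigma_t(A^c)\le3\mathfrak m(A^c)$. Hence a length from Lemma B.1 satisfies
$$\sup\ell=k,\qquad\liminf_t\mathbb E_{\sigma_t}\ell\le1+3k\,\mathfrak m(A^c).$$
To prove $c(G)\ge k$, it suffices to meet the hypotheses of that lemma with $\mathfrak m(A^c)$ arbitrarily small.

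**The bound $c(G)\ge2$.** Since $G$ is infinite, for any $r$ there are $h_1,\dots,h_r\ne e$ such that the sets $\{h_i,h_i^{-1}\}$ are disjoint. For a small open symmetric $U\ni e$, the sets $B_i=U\{h_i,h_i^{-1}\}U$ are disjoint and avoid $e$. One of them has $\mathfrak m(B_i)\le1/r$. Its complement $A$ is symmetric, contains $e$, and satisfies $h_i\notin UAU$.

**The bound $c(G)\ge3$ for non-amenable $G$.** Let $\mathcal C$ be the algebra of bounded real functions $f$ such that $\sup_x|f(uxu')-f(x)|\to0$ as $u,u'\to e$. Write $f_h(x)=f(hx)$. The algebra is uniformly closed and stable under $f\mapsto f_h$, and $h\mapsto f_h$ is continuous in the supremum norm.

We use one classical fact: a locally compact group is amenable if $\mathcal C$ has a mean invariant under all the maps $f\mapsto f_h$ (Greenleaf, 1969, Theorem 2.2.1).

*Claim. For every $\eta>0$ there are $h\in G$ and $f\in\mathcal C$ with $0\le f\le1$ and $\mathfrak m(f)+\mathfrak m(1-f_h)<\eta$.*

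Suppose the claim fails for some $\eta$. By the Gelfand and Riesz theorems, $\mathcal C=C(\Omega)$ for a compact Hausdorff space $\Omega$, and $\mathfrak m$ restricts to a Radon probability measure $P$ on $\Omega$. The group acts on $\Omega$ by homeomorphisms, with $\mathfrak m(f_h)=\int f\,d(hP)$.

Let $\Gamma$ be a countable dense subgroup of $G$. Put $\bar P=\sum_{h\in\Gamma}w_h\,hP$, where the weights are positive and sum to one, and let $r_h=d(hP)/d\bar P$ for $h\in\Gamma$. Continuous $[0,1]$-valued functions approximate Borel indicators in $L^1(\bar P)$. Therefore
$$\int\sqrt{r_er_h}\,d\bar P\ge\int\min\{r_e,r_h\}\,d\bar P=\inf_{f\in\mathcal C,\ 0\le f\le1}\big(\mathfrak m(f)+\mathfrak m(1-f_h)\big)\ge\eta.$$

The measure $\bar P$ is quasi-invariant under $\Gamma$. So $\Gamma$ acts unitarily on $L^2(\bar P)$ by $\xi\mapsto(\xi\circ h^{-1})\sqrt{d(h\bar P)/d\bar P}$, and this action permutes the vectors $\sqrt{r_h}$. Let $\xi$ be the unique point of minimal norm in their closed convex hull. It is invariant, and it is nonzero because $\langle\xi,\sqrt{r_e}\rangle\ge\eta$.

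Thus $\xi^2\bar P/\|\xi\|^2$ defines a $\Gamma$-invariant mean on $\mathcal C$. By continuity of $h\mapsto f_h$, this mean is $G$-invariant. That contradicts non-amenability and proves the claim.

Now take $\eta<1/24$, with $f$ and $h$ as in the claim. Set
$$A_0=\{x:f(x)\le1/4,\ f_h(x)\ge3/4\},\qquad A=A_0\cap A_0^{-1}.$$
Markov's inequality and inversion invariance give $\mathfrak m(A^c)\le8\eta<1/3$. Since $\mathfrak m(\{e\})\ge1/3$, it follows that $e\in A$.

Choose a symmetric neighborhood $U$ of $e$ such that both $f$ and $f_h$ change by at most $1/8$ under $x\mapsto uxu'$ for $u,u'\in U$. If $h=u_0a_1u_1a_2u_2$ with $u_i\in U$ and $a_i\in A$, then
$$\tfrac58\le f_h(u_2^{-1}a_2^{-1})=f(u_0a_1u_1)\le\tfrac38,$$
which is impossible. Hence $h\notin UAUAU$, and Lemma B.1 applies with $k=3$.

**Adaptive algorithms.** Let $\sigma_t$ be the average of the laws of the $m$ queries made by algorithm $t$ on $\ell_0=\mathbf 1\{g\ne e\}$. The discrete case of Lemma B.1 gives a length $\ell$ with supremum 3 that equals $\ell_0$ on $A$. With the same random bits, the runs on $\ell$ and $\ell_0$ coincide unless the run on $\ell_0$ queries $A^c$. This has probability at most $m\sigma_t(A^c)$, whose lower limit is at most $24m\eta$. Since $\eta$ was arbitrary, the statement follows. ∎

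### B.4. Proof of Theorem 3.6

**Lemma B.3.** *Consider a unitary representation of $G$ with Borel matrix coefficients. Let $\sigma$ be a probability measure on $G$ such that*
$$\int\|w-gw\|^2\,d\sigma(g)\le K\int\|w-sw\|^2\,d\beta(s)\qquad\text{for all }w.\tag{8}$$
*Then $\int\|v-gv\|^2\,d\sigma(g)\le(2+K/T)\,\mathbb E\|v-W_Tv\|^2$ for all $v$.*

*Proof.* Define $\Lambda w=w-\int sw\,d\beta(s)$, with the integral taken weakly. Since $\beta$ is symmetric, $\Lambda$ is self-adjoint and positive, and $\int\|w-sw\|^2d\beta=2\langle w,\Lambda w\rangle$. Summing the geometric series gives $\mathbb E[W_Tv]=(I+T\Lambda)^{-1}v$. Call this vector $w$, and put $z=v-w=T\Lambda w$. Then
$$\mathbb E\|v-W_Tv\|^2=2\langle v,z\rangle=2\|z\|^2+2T\langle w,\Lambda w\rangle.$$
By Minkowski's inequality, (8) and Cauchy–Schwarz,
$$\Big(\int\|v-gv\|^2d\sigma\Big)^{1/2}\le2\|z\|+\sqrt{2K\langle w,\Lambda w\rangle}\le\sqrt{2+K/T}\,\sqrt{2\|z\|^2+2T\langle w,\Lambda w\rangle}.$$
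Squaring proves the lemma. ∎

We have $\Delta(x^{-1}y)=\|\Phi(x\mu)-\Phi(y\mu)\|^2$. By Schoenberg's theorem, $e^{-\tau\Delta}$ is therefore positive definite on $G$ for each $\tau>0$. The GNS construction gives a unitary representation with a cyclic vector $v$ such that
$$\|v-gv\|^2=\frac{1-e^{-\tau\Delta(g)}}\tau$$
(Bekka et al., 2008, Appendix C). Its matrix coefficients are uniform limits of linear combinations of two-sided translates of $e^{-\tau\Delta}$. They are thus Borel, and they are continuous if $\Delta$ is.

The right side increases to $\Delta(g)$ as $\tau\downarrow0$. So whenever (8) holds in all these representations, monotone convergence gives
$$\int\Delta\,d\sigma\le(2+K/T)\,\mathbb E\Delta(W_T).$$
It remains to verify (8). Write $\psi(g)=\|w-gw\|^2$, and note that $\sqrt\psi$ is a length.

**(a)** Let $\sigma$ be $\beta$ conditioned on $\{\Delta\ge L\}$. Then (8) holds with $K=1/p(L)$. The limiting statement follows as in Section B.2, using (7).

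**(b)** Let $\sigma=\delta_h$. Then $\psi(h)\le R^2\max_S\psi\le|S|R^2\int\psi\,d\beta$.

**(c)** Take $Q$ and $\varepsilon_0$ from property (T), and enlarge $Q$ to a compact symmetric neighborhood of $e$. Subtracting the invariant part of $w$ shows that $\sup_G\psi\le4\varepsilon_0^{-2}\sup_Q\psi$.

Write $|\cdot|$ for left Haar measure, and let $\beta$ be the symmetrization of its normalized restriction to $Q^2$. For $h\in Q$, average $\psi(h)\le2\psi(hx)+2\psi(x)$ over $x\in Q$. This gives
$$\sup_Q\psi\le4\frac{|Q^2|}{|Q|}\int\psi\,d\beta.$$
Hence (8) holds for every point mass $\sigma$, with $K=16|Q^2|/(\varepsilon_0^2|Q|)$. Letting $\tau\downarrow0$ in (8) itself also gives $M\le K\int\Delta\,d\beta<\infty$.

Conversely, suppose $G$ does not have property (T), and fix $\pi$ and $\eta>0$. Choose a compact $Q$ with $\pi(Q)\ge1-\eta$. There is a continuous unitary representation without nonzero invariant vectors, and a unit vector $v$, with $\|v-gv\|^2\le\eta$ on $Q$. Thus $\mathbb E_\pi\|v-gv\|^2\le5\eta$.

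On the other hand, $\sup_G\|v-gv\|^2\ge2$. Otherwise $\operatorname{Re}\langle v,gv\rangle$ would have a positive lower bound, and the minimal-norm point of the closed convex hull of $Gv$ would be a nonzero invariant vector.

Finally, take $\mathcal X=\overline{Gv}$, the kernel $\operatorname{Re}\langle x,y\rangle$, and $\mu=\delta_v$. Then $\mathrm{MMD}^2(\mu,g\mu)=\|v-gv\|^2$. Since $\eta$ is arbitrary, no finite $C$ works. ∎

### B.5. Proof of Proposition 3.7

There are $2^r$ positive words of length $r$, and a reduced word $g$ has at most $|g|$ subwords of that length. So for some positive word $w$ of length $r$, the set $A$ of reduced words containing neither $w$ nor $w^{-1}$ satisfies $\pi(A^c)\le2^{-r}\mathbb E_\pi|g|$.

Let $j=\lceil2C\rceil$ and $h=w^j$, so that $|h|\le R$. After cancellation, a product of $j$ reduced words is a concatenation of $j$ possibly empty subwords of them. The $j-1$ cuts cannot split all $j$ copies of $w$, so $h\notin A^j$.

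Lemma B.1, with $U=\{e\}$ and $k=j+1$, now gives
$$j+1\le C\big(1+j\,2^{-r}\,\mathbb E_\pi|g|\big).$$
Since $C\le j/2$, the claim follows. ∎

### B.6. Proof of Proposition 3.8

Put $Z=d\log R/\eta$ and $B=d^3R^2e^{2Z}/\eta$. Draw independently:

- a Haar orthogonal matrix $O$;
- $b=\operatorname{diag}(e^{z_1},\dots,e^{z_d})$, with independent $z_i$ uniform on $[-Z,Z]$;
- a unit upper triangular matrix $V$, with independent $V_{ij}$ uniform on $[-B^{j-i},B^{j-i}]$ for $i<j$.

Let $Y=bV$, and let $\pi$ be the uniform mixture of the laws of $O$, $Y$ and $OY$.

Fix $h$ with $\|h\|,\|h^{-1}\|\le R$. The QR decomposition gives $h=oan$, with $o$ orthogonal, $a$ positive diagonal and $n$ unit upper triangular. The diagonal entries of $a$ lie in $[1/R,R]$, and the entries of $n$ are at most $R^2$ in absolute value. We have
$$OhY=(Oo)(ab)(n'V),\qquad n'=b^{-1}nb.$$
Here $Oo$ has the law of $O$. The laws of $ab$ and $b$ differ by at most $d\log R/(2Z)=\eta/2$ in total variation.

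Given $b$, the map $V\mapsto n'V$ preserves Lebesgue measure on unit upper triangular matrices, and
$$|(n'V)_{ij}-V_{ij}|=\Big|\sum_{i<k\le j}n'_{ik}V_{kj}\Big|\le dR^2e^{2Z}B^{j-i-1}=\frac{\eta}{d^2}B^{j-i}.$$
So $n'V$ leaves the box supporting $V$ with probability at most $\binom d2\eta/d^2\le\eta/2$. This probability equals the conditional total variation distance between $n'V$ and $V$.

Altogether, the laws of $OhY$ and $OY$ differ by at most $\eta$. Apply (4) to the length $\min\{\Delta,\Delta(h)\}$, with $x=O$ and $y=Y$, and take expectations:
$$\Delta(h)\le\mathbb E\Delta(O)+\mathbb E\Delta(OY)+\mathbb E\Delta(Y)+\eta\,\Delta(h).$$
Rearranging proves the proposition. ∎

### B.7. Proof of Proposition 3.10

The function $\Delta$ is still subadditive. Put
$$f_1=\min\{\Delta/L,1\},\qquad f_2(g)=f_1(g^{-1}),\qquad u_i(x)=\mathbb Ef_i(xW_T).$$
By symmetry of the walk, $u_1(e)=u_2(e)=:a$. For $h\in H=\{\Delta\ge L\}$, subadditivity gives
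$$1\le f_2(x)+f_1(xhy)+f_2(y),\qquad1\le f_1(x)+f_2(xh^{-1}y)+f_1(y).$$
The second inequality is the first with $(x,y)$ replaced by $(y^{-1},x^{-1})$.

Define
$$E(x)=T\sum_{i=1}^2\int\big(u_i(xs)-u_i(x)\big)^2d\beta(s).$$
Add the two inequalities, and average over $y\sim W_T$ and $h\sim\beta(\cdot\mid H)$. Cauchy–Schwarz and the symmetry of $\beta$ give
$$2-2a\le\sum_if_i(x)+\sum_iu_i(x)+\sqrt{2E(x)/\lambda}.\tag{9}$$

Let $\eta=\lambda^{-1/2}$ and $F=\sum_i(u_i-\eta u_i^2/2)$. For $\tau>0$, choose $x$ with $F(x)\le\inf F+\tau$. By (5),
$$-T\tau\le T\int\big(F(xs)-F(x)\big)d\beta(s)=\sum_i\big(1-\eta u_i(x)\big)\big(u_i(x)-f_i(x)\big)-\frac\eta2E(x).$$
Since $u_i(f_i-u_i)\le1/4$, this yields
$$\sum_if_i(x)\le\sum_iu_i(x)+\frac\eta2-\frac\eta2E(x)+T\tau.$$
We also have
$$\sum_iu_i(x)\le F(x)+\eta\le2a+\eta+\tau,\qquad\sqrt{2E(x)/\lambda}-\frac\eta2E(x)\le\frac1{\eta\lambda}.$$
Substitute these three bounds into (9) and let $\tau\to0$:
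$$2\le6a+\frac{5\eta}2+\frac1{\eta\lambda}\le6a+\frac4{\sqrt\lambda}.$$
Since $aL\le\mathbb E\Delta(W_T)$, the inequality follows. The limiting statement follows as in Section B.2, using (7). ∎
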